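# A SHORT PROOF OF WELL-POSEDNESS FOR VECTOR QUASIEQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Khanh, Van and Yao showed that solvable weak and strong vector quasiequilibrium problems are well-posed under perturbations when the objective has a cone upper semicontinuity property and the constraints satisfy semicontinuity and compactness conditions. We give one short proof for both problems. It uses no sum rule, no approximate solution map and no compactness of the solution set. One of the two alternative constraint conditions in the original statement needs closed values, as an example shows; otherwise the assumptions are unchanged. For closed ordering cones, we also recover these authors' results on problems with equilibrium constraints, under their strict feasibility, semicontinuity and convexity assumptions.

*Mathematics Subject Classification*: 49K40, 90C31.

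*Key words and phrases*: Well-posedness under perturbations, Vector quasiequilibrium problems, Bilevel problems, Level sets, Cluster points.

## 1. INTRODUCTION

Well-posedness in the sense of Hadamard [5] concerns the dependence of solutions on the data, and that of Tikhonov [10] concerns the convergence of approximate solutions. Zolezzi [12] combined the two by letting the data and the accuracy vary together. Parametric vector equilibrium problems were studied in this spirit by Kimura, Liou, Wu and Yao [7]. Anh, Khanh, Van and Yao [3] then allowed the constraints to depend on the unknown. Their main result is Theorem 3.1 of [3] for the weak problem, together with its counterpart, Theorem 3.2, for the strong one. Later work treats relaxed semicontinuity [2], strong problems [9] and moving cones [1].

The proof in [3], which is the one we compare with, has four stages.

1. A sum rule shows that the objective plus the error is still semicontinuous. Such rules are delicate for vector functions (see [3, Section 2] and [8]), and the two problems use different ones.
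2. A limit argument shows that the approximate solution map is upper semicontinuous.
3. A second limit argument shows that the solution set is compact.
4. These two facts are converted back into a statement about nets.

The whole scheme is carried out once for each problem.

In this paper we dispense with the scheme. Both problems ask that the objective take values in a closed set $P$ with $P+C\subseteq P$, where $C$ is the ordering cone. A vanishing error can therefore be replaced, eventually, by any *constant* $c\in\operatorname{int}C$. The net then lies in one fixed level set of the objective, and its feasible cluster points are seen directly to be solutions. What remains is one covering argument and one closure argument, shared by the two problems.

The ingredients are not new; the contribution is their arrangement. Proposition 2.1 below is classical. Proposition 2.2 is the usual closedness argument behind Berge's maximum theorem [4]; see [6] for stability results on abstract relations. Sets with $P+C\subseteq P$ are called free-disposal sets and are used for weak vector equilibria in [11]. Fixing an interior point of the cone and removing it afterwards occurs in the proof of the sum rule [3, Proposition 2.5]. Here this device is applied to the errors themselves.

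One correction is unavoidable. Condition (ii₁) of [3, Theorems 3.1 and 3.2], whose proof is not written out there, is insufficient unless the map $K_1$ has closed values (Example 3.1). We add this requirement, and Remark 3.1 gives an exact criterion that applies without it. Condition (ii₂) is kept as it is.

Section 2 contains the two topological facts we need. Section 3 proves the main theorem, and Section 4 treats equilibrium constraints.

Our notation is as follows. A cone is solid if its interior is nonempty. A multimap $Q$ is upper semicontinuous (usc) at $\bar t$ if every open set containing $Q(\bar t)$ contains $Q(t)$ for all $t$ near $\bar t$. It is lower semicontinuous (lsc) at $\bar t$ if every open set meeting $Q(\bar t)$ meets $Q(t)$ for all $t$ near $\bar t$. A point is a cluster point of a net if the net enters each of its neighborhoods at arbitrarily large indices, or equivalently, if some subnet converges to it.

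## 2. CLUSTER POINTS AND LEVEL SETS

Throughout, $A$ and $\Lambda$ are Hausdorff spaces, $\bar\lambda\in\Lambda$, $Y$ is a Hausdorff topological vector space and $C\subseteq Y$ is a solid convex cone. A set $L$ is *closed at* $z$ if $z\in\operatorname{cl}L$ implies $z\in L$.

**Definition 2.1** (see [3]). Let $h$ map a topological space into $Y$.

(i) $h$ is *$C$-usc* at $z$ if, for each neighborhood $U$ of $h(z)$, it maps some neighborhood of $z$ into $U-C$.

(ii) $h$ is *$C$-quasiupper semicontinuous* (*$C$-qusc*) at $z$ if $h^{-1}(b+C)$ is closed at $z$ for every $b\in Y$.

**Proposition 2.1.** *Let $T$ be a topological space and let $Q:T\to2^A$ be usc at $\bar t$, with $Q(\bar t)$ compact. If $t_\alpha\to\bar t$ and $x_\alpha\in Q(t_\alpha)$, then $\{x_\alpha\}$ has a cluster point in $Q(\bar t)$.*

*Proof.* Otherwise each point of $Q(\bar t)$ has an open neighborhood which the net eventually avoids. Finitely many of these cover $Q(\bar t)$, and the net eventually avoids their union. This contradicts upper semicontinuity. ∎

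**Proposition 2.2.** *Let $\lambda_\alpha\to\bar\lambda$, let $x$ be a cluster point of $\{x_\alpha\}\subseteq A$, and let $Q:A\times\Lambda\to2^A$ be lsc at $(x,\bar\lambda)$. If $L\subseteq A\times A\times\Lambda$ contains $\{x_\alpha\}\times Q(x_\alpha,\lambda_\alpha)\times\{\lambda_\alpha\}$ for all large $\alpha$, then $\operatorname{cl}L$ contains $\{x\}\times Q(x,\bar\lambda)\times\{\bar\lambda\}$.*

*Proof.* Let $y\in Q(x,\bar\lambda)$ and let $U\times V\times N$ be an open neighborhood of $(x,y,\bar\lambda)$. Shrink $U$ and $N$ so that every value of $Q$ on $U\times N$ meets $V$. Since $(x_\alpha,\lambda_\alpha)\in U\times N$ for arbitrarily large $\alpha$, the set $U\times V\times N$ meets $L$. ∎

## 3. WELL-POSEDNESS FOR QUASIEQUILIBRIUM PROBLEMS

Let $K_1,K_2:A\times\Lambda\to2^A$ and $f:A\times A\times\Lambda\to Y$ be given, and put
$$E(\lambda)=\{x\in A: x\in K_1(x,\lambda)\}.$$
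We consider the problem

**(QEP)** Find $x\in E(\bar\lambda)$ such that $f(x,y,\bar\lambda)\in P$ for all $y\in K_2(x,\bar\lambda)$.

In the *weak case*, $P=Y\setminus(-\operatorname{int}C)$. In the *strong case*, $C$ is closed and $P=C$. These are the problems (WQEP) and (SQEP) of [3]. The solution set is denoted by $S$. Since $C+C\subseteq C$ and $\operatorname{int}C+C=\operatorname{int}C$, in both cases
$$P\text{ is closed}\quad\text{and}\quad P+C\subseteq P.\tag{1}$$

**Definition 3.1** ([3]). Let $\lambda_\alpha\to\bar\lambda$. A net with $x_\alpha\in E(\lambda_\alpha)$ is *asymptotically solving* if there are $e_\alpha\in\operatorname{int}C$ with $e_\alpha\to0$ and
$$f(x_\alpha,y,\lambda_\alpha)+e_\alpha\in P\quad\text{for all }y\in K_2(x_\alpha,\lambda_\alpha).\tag{2}$$

**Definition 3.2** ([3]). (QEP) is *well-posed under perturbations* if $S\ne\emptyset$ and every asymptotically solving net has a cluster point in $S$. It is *uniquely* so if $S$ is a singleton and every such net converges to its point.

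The following theorem comprises Theorems 3.1 and 3.2 of [3], with the closedness requirement added in (ii₁).

**Theorem 3.1.** *Let $S\neq\emptyset$ and suppose that*

(i) *at each point of $A\times A\times\{\bar\lambda\}$, $f$ is $C$-usc in the weak case and $C$-qusc in the strong case;*

(ii) *$K_2$ is lsc at each point of $A\times\{\bar\lambda\}$, and one of the following holds:*

- (ii₁) *$A$ is compact, and $K_1$ is usc with a closed value at each point of $A\times\{\bar\lambda\}$;*
- (ii₂) *$E$ is usc at $\bar\lambda$ and $E(\bar\lambda)$ is compact.*

*Then (QEP) is well-posed under perturbations, and uniquely so if $S$ is a singleton.*

*Proof.* Let $\{x_\alpha\}$ be asymptotically solving.

*Step 1: the net has a cluster point $x\in E(\bar\lambda)$.* Under (ii₂) this is Proposition 2.1. Under (ii₁), take a subnet $x_\beta\to x$. As $x_\beta\in K_1(x_\beta,\lambda_\beta)$, Proposition 2.1 gives this subnet a cluster point in the compact set $K_1(x,\bar\lambda)$. That point is $x$, because $A$ is Hausdorff.

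*Step 2: $x\in S$.* Fix $c\in\operatorname{int}C$ and let
$$L_c=\{z\in A\times A\times\Lambda: f(z)+c\in P\}.$$
This set is closed at each point of $A\times A\times\{\bar\lambda\}$. In the strong case this is Definition 2.1(ii). In the weak case it follows from Definition 2.1(i), since the complement of $L_c$ is $f^{-1}(U)$ for the open set $U=-c-\operatorname{int}C$, and $U-C=U$.

For large $\alpha$ we have $c-e_\alpha\in C$. So, by (1) and (2),
$$f(x_\alpha,y,\lambda_\alpha)+c\in P+(c-e_\alpha)\subseteq P\quad\text{for all }y\in K_2(x_\alpha,\lambda_\alpha).$$
Proposition 2.2, applied to $K_2$ and $L_c$, gives $f(x,y,\bar\lambda)+c\in P$ for all $y\in K_2(x,\bar\lambda)$. Replace $c$ by $c/n$ and let $n\to\infty$. Since $P$ is closed, $x\in S$.

*Step 3: uniqueness.* Let $S=\{\bar x\}$. If $x_\alpha\not\to\bar x$, some subnet avoids a neighborhood of $\bar x$. This subnet is asymptotically solving and has no cluster point in $S$, contrary to Steps 1 and 2. ∎

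**Remark 3.1.** Conditions (ii₁) and (ii₂) enter only in Step 1. Since $S\subseteq E(\bar\lambda)$, Steps 2 and 3 prove the following criterion.

*Suppose that $S\ne\emptyset$, (i) holds and $K_2$ is lsc at each point of $A\times\{\bar\lambda\}$. Then (QEP) is well-posed under perturbations if and only if every asymptotically solving net has a cluster point in $E(\bar\lambda)$. In that case it is uniquely so whenever $S$ is a singleton.*

The first example shows that the closedness in (ii₁) cannot be omitted.

**Example 3.1.** Let $A=\Lambda=[0,1]$, $\bar\lambda=0$, $Y=\mathbb R$, $C=\mathbb R_+$, $f\equiv0$ and $K_1\equiv K_2\equiv(0,1]$. The weak and strong problems coincide, and $S=(0,1]$. Constant multimaps are usc and lsc, so every assumption of [3, Theorems 3.1 and 3.2] holds, with (ii₁) as printed there. Yet $x_n=1/n$ is asymptotically solving, and its only cluster point is $0\notin S$.

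**Remark 3.2.** Assumption (i) was used only to know that the sets $L_{c/n}$, $n\ge1$, are closed at the points of $A\times A\times\{\bar\lambda\}$, for a single $c\in\operatorname{int}C$. It may be replaced by this weaker condition. Closedness at the level $0$ alone does not suffice, as the next example shows.

**Example 3.2.** In Example 3.1 take instead $K_1\equiv K_2\equiv A$ and
$$f(x,y,\lambda)=\begin{cases}-1&\text{if }x=0,\\ x(x-1)&\text{otherwise.}\end{cases}$$
Then (ii) holds, $f^{-1}(P)=\{1\}\times A\times\Lambda$ is closed, and $S=\{1\}$. With $x_n=e_n=1/n$ we get $f(x_n,y,\bar\lambda)+e_n=1/n^2>0$. Thus $\{x_n\}$ is asymptotically solving, but it tends to $0\notin S$.

## 4. WELL-POSEDNESS FOR PROBLEMS WITH EQUILIBRIUM CONSTRAINTS

Now let $A$ be a subset of a Hausdorff topological vector space, and let $K:\Lambda\to2^A$. Let $g$ map $A\times A\times\Lambda$ into a Hausdorff topological vector space $Z$ with a solid convex cone $D$. We take $C$ and $D$ to be closed, as in Section 2 of [3], where the semicontinuity notions are defined.

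Keep $f$ and $P$ as before. Put $P_0=Y\setminus(-C)$ in the weak case and $P_0=\operatorname{int}C$ in the strong case, so that $P_0\subseteq P$. The solutions and the strict solutions of the lower-level problem form the sets
$$S_1(\lambda)=\{x\in K(\lambda): f(x,y,\lambda)\in P\ \text{ for all }y\in K(\lambda)\},$$
$$S_0(\lambda)=\{x\in K(\lambda): f(x,y,\lambda)\in P_0\ \text{ for all }y\in K(\lambda)\}.$$
The problem **(EPEC)** is the weak or strong (QEP), respectively, with objective $g$, cone $D$ and $K_1(x,\lambda)=K_2(x,\lambda)=S_1(\lambda)$. In particular, $E=S_1$.

The next theorem contains Theorems 5.1 and 5.2 of [3]. Its assumptions (iii) and (iv) spell out the 0-level semicontinuity and the level convexity imposed there. The use of a segment in the proof is taken from [3].

**Theorem 4.1.** *Suppose that (EPEC) has a solution, $S_0(\bar\lambda)\ne\emptyset$, and*

(i) *$K$ is usc and lsc at $\bar\lambda$, and $K(\bar\lambda)$ is compact and convex;*

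(ii) *at each point of $A\times A\times\{\bar\lambda\}$, $g$ is $D$-usc in the weak case and $D$-qusc in the strong case;*

(iii) *$f^{-1}(P)$ and $f^{-1}(Y\setminus P_0)$ are closed at each point of $A\times A\times\{\bar\lambda\}$;*

(iv) *for $x_0,x_1,y\in K(\bar\lambda)$ and $t\in(0,1)$, the relations $f(x_1,y,\bar\lambda)\in P$ and $f(x_0,y,\bar\lambda)\in P_0$ imply $f((1-t)x_1+tx_0,y,\bar\lambda)\in P_0$.*

*Then (EPEC) is well-posed under perturbations, and uniquely so if it has only one solution.*

*Proof.* Let $\lambda_\alpha\to\bar\lambda$ and $x_\alpha\in S_1(\lambda_\alpha)$. Proposition 2.1 gives a cluster point $x\in K(\bar\lambda)$. Proposition 2.2, applied to $K$ and $f^{-1}(P)$, together with (iii), gives $x\in S_1(\bar\lambda)$. By Remark 3.1, it remains to show that $S_1$ is lsc at $\bar\lambda$.

Let an open set $V\subseteq A$ contain a point $x_1\in S_1(\bar\lambda)$, and choose $x_0\in S_0(\bar\lambda)$. By (i) and (iv), for small $t>0$ the point $u=(1-t)x_1+tx_0$ lies in $V\cap S_0(\bar\lambda)$. By (iii), the set $\{u\}\times K(\bar\lambda)\times\{\bar\lambda\}$ lies in the interior of $f^{-1}(P_0)$. Since $K(\bar\lambda)$ is compact, the tube lemma gives open sets $V'\ni u$, $W\supseteq K(\bar\lambda)$ and $N\ni\bar\lambda$ such that
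$$V'\subseteq V\quad\text{and}\quad f(V'\times W\times N)\subseteq P_0.$$
For all $\lambda\in N$ near $\bar\lambda$, assumption (i) yields $K(\lambda)\subseteq W$ and $K(\lambda)\cap V'\ne\emptyset$. Every point of this intersection belongs to $S_1(\lambda)\cap V$. ∎

Section 5 of [3] does not repeat the assumption that the cones are closed. It cannot be dropped for $D$ in the strong case.

**Example 4.1.** Let $K\equiv A=[0,1]$, $Y=\mathbb R$, $C=\mathbb R_+$ and $f\equiv1$. Let $Z=\mathbb R^2$, $g(x,y,\lambda)=(0,x-1)$, and
$$D=\{(a,b): a>0\}\cup\{(0,b): b\geq0\}.$$
Assumptions (i)–(iv) hold, and the only solution of the strong problem is $1$. However, the constant sequence $x_n=0$ is asymptotically solving, with $e_n=(1/n,0)$.
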